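\documentclass[a4paper,10pt]{article}

\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage[a4paper,total={160mm,250mm}]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\he}{\hat{\mathbf{e}}}
\newcommand{\wt}{\mathsf{wt}}
\newcommand{\fl}[1]{\lfloor #1/2 \rfloor}
\newcommand{\ce}[1]{\lceil #1/2 \rceil}

\begin{document}

\title{A Short Proof of a Square-Root Error-Correcting Radius\\ for a Renormalisation Decoder of Kitaev's Toric Code}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rozendaal and Z\'emor introduced a deterministic renormalisation decoder for the toric code of distance $d=2^k$. They proved that it corrects every error of weight less than $\frac56 d^{\log_2(6/5)}$, and conjectured that its error-correcting radius scales as $d^{1/2}$. We give a short and elementary proof that this decoder corrects every error of weight less than $\sqrt{d/2}$. This implies their theorem for all $k\geq 1$ and establishes their conjecture. The bound is best possible for odd $k\geq5$.
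\end{abstract}

\section{Introduction}

Protecting quantum information with Kitaev's toric code \cite{K03,DKLP02} requires a fast classical decoder. The renormalisation decoders of Duclos-Cianci and Poulin \cite{DP10} obtain their speed from local operations, which replace the decoding problem by a similar one on a smaller torus. The price of locality is that some errors of weight far below the minimum distance $d$ may be wrongly decoded. For related hard-decision decoders, this was studied by Wootton \cite{W13} and by Hutter, Loss and Wootton \cite{HLW14}, by means of Cantor-like error chains.

Rozendaal and Z\'emor \cite{RZ23} defined a deterministic renormalisation decoder for $d=2^k$ and examined its worst-case behaviour. Their main result \cite[Theorem 5.6]{RZ23} is that all errors of weight less than $(6/5)^{k-1}=\frac56d^{\log_2(6/5)}$ are corrected. They also found wrongly decoded errors of weight of order $d^{1/2}$, and conjectured that this is the true order. Their proof of the lower bound runs the decoder backwards. It constructs the most economical preimage of a path, by studying which edges can be removed and distinguishing five possible displacements of the endpoints. Cycles are handled through a separate analysis in dimension one.

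Here we give a simpler proof, which reaches the stronger bound $(\sqrt2)^{k-1}=\sqrt{d/2}$. The starting point is that the decoder only involves two rounding maps: it pairs up syndrome vertices that have the same value of $\ce{v}$, and sends the others to $\fl{v}$. We write the error as a sum of segments, give each segment a cost, and show that a stage of the decoder divides the total cost by at least $\sqrt2$, as long as this cost is too small for a loop to wind around the torus. The verification consists of a telescoping sum and a check on a single segment. The shapes of paths play no part, and no preimage has to be constructed.

The plan of following a modified weight from stage to stage is taken from \cite{RZ23}, and our cost is modelled on the two one-dimensional inequalities of \cite[Lemmas 5.3 and 5.4]{RZ23}. No result of that paper is used in the proof.

Sections~\ref{sec:code} and~\ref{sec:decoder} define the code and the decoder. Section~\ref{sec:upper} gives errors that attain the bound. The proof of the bound is in Section~\ref{sec:lower}, which can be read directly after Section~\ref{sec:decoder}.

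\section{Kitaev's toric quantum code}
\label{sec:code}

Fix $k\geq1$ and $d=2^k$. For $0\leq i\leq k$, let $\bT_i$ be the square grid $\Z^2$ taken modulo $2^i\Z^2$, with any parallel edges and loops retained. We draw $\bT_i$ inside $\bT_k$ by multiplying coordinates by $2^{k-i}$. Thus the vertex $v$ of $\bT_{i-1}$ is the vertex $2v$ of $\bT_i$.

The qubits of the toric code of distance $d$ are the edges of $\bT_k$. By duality it is enough to consider one type of error. An \emph{error} is then a binary vector $\e$ indexed by the edges, of Hamming weight $\wt(\e)$, and its \emph{syndrome} is the set of vertices incident to an odd number of edges of $\e$. The \emph{class} of $\e$ is its coset modulo sums of faces; the syndrome depends only on the class. A decoder computes a vector $\he$ from the syndrome, and it \emph{corrects} $\e$ if the class of $\e+\he$ is zero.

\medskip\noindent\textbf{Segments.} A \emph{segment} is a pair $(u,v)$ of points of $\Z^2$, called its \emph{ends}. Take a grid path from $u$ to $v$, project it to $\bT_i$, and let $[u,v]_i$ be the class of the resulting error in $\bT_k$. The choice of path is irrelevant, because a closed walk in the plane is a sum of faces. The class is unchanged when the ends are exchanged, or are both translated by the same vector of $2^i\Z^2$, and
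\begin{equation}\label{eq:rules}
[u,u]_i=0,\qquad [u,v]_i+[v,w]_i=[u,w]_i,\qquad [2u,2v]_i=[u,v]_{i-1}.
\end{equation}

\section{The renormalisation decoder}
\label{sec:decoder}

Let the first coordinate increase to the right and the second downwards. Floors and ceilings are taken coordinatewise. In the terminology of \cite{RZ23}, the $A$ \emph{cells} and the $D$ \emph{cells} are the faces with respective vertex sets
\[
\{2a,2a+1\}\times\{2b,2b+1\}\qquad\text{and}\qquad\{2a-1,2a\}\times\{2b-1,2b\}.
\]
These sets are the fibres of $v\mapsto\fl{v}$ and of $v\mapsto\ce{v}$. In particular the $D$ cells partition the vertices, both in the plane and in $\bT_i$ for $i\geq1$.

The decoder goes through the stages $i=k,\dots,1$. At stage $i$ the current syndrome lies in $\bT_i$, and three steps are performed.
\begin{enumerate}
\item In each $D$ cell, diagonally opposite syndrome vertices are joined by a path along two sides of the cell, and removed from the syndrome.
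\item In each $D$ cell, adjacent syndrome vertices that remain are joined by the side between them, and removed from the syndrome.
\item Each remaining syndrome vertex $v$ is moved to $2\fl{v}$ along the sides of its $A$ cell. It thereby becomes the vertex $\fl{v}$ of $\bT_{i-1}$. Vertices arriving at the same place cancel in pairs.
\end{enumerate}
This is Algorithm~2 of \cite{RZ23}. There, step~2 is phrased in terms of the left and right sides of the $C$ cells and the top and bottom sides of the $B$ cells, which together are exactly the sides of the $D$ cells. The choice of paths within a cell affects no class.

After step~1, a $D$ cell contains at most two syndrome vertices, and if there are two, they are adjacent. Hence \emph{the vertices that reach step~3 lie in distinct $D$ cells}.

Let $\he_i$ be the sum of the paths used at stage $i$. The output is $\he=\he_k+\dots+\he_1$. Put $\e_k=\e$ and $\e_{i-1}=\e_i+\he_i$. Then stage $i$ acts on the syndrome of $\e_i$, and $\e$ is corrected exactly when the class of $\e_0$ is zero.

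\section{Analysis over the adversarial channel}

The \emph{error-correcting radius} $\omega_k$ is the largest integer such that all errors of weight at most $\omega_k$ on $\bT_k$ are corrected.

\subsection{A wrongly decoded error of weight $\sqrt{d/2}$}
\label{sec:upper}

The following example is not needed for the lower bound, but it explains the costs that we shall choose. Its doubling step is that of \cite[Section 5.1]{RZ23}. Its initial error uses both dimensions; the existence of such lighter errors is mentioned in the conclusion of \cite{RZ23}.

\begin{proposition}\label{prop:upper}
There is a wrongly decoded error of weight $2^{(k-1)/2}$ for every odd $k\geq5$, and one of weight $3\cdot2^{k/2-2}$ for every even $k\geq6$.
\end{proposition}

\begin{proof}
For $k=5$, take the horizontal paths from $(15,7)$ to $(17,7)$ and from $(18,8)$ to $(20,8)$, of total weight $4$. The decoder pairs $(17,7)$ with $(18,8)$. The classes of $\e_4,\e_3,\e_2,\e_1$ are
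\[
[(7,3),(10,4)]_4,\qquad[(3,1),(5,2)]_3,\qquad[(1,0),(2,1)]_2,\qquad[(0,0),(1,0)]_1,
\]
since in the first three the ends lie in different $D$ cells. The last stage joins $(1,0)$ to $(2,0)$, which completes a non-trivial cycle.

Now suppose that a wrongly decoded error on $\bT_k$ consists of vertex-disjoint horizontal paths of length $2$. Replace each path $(a,b)$--$(a+2,b)$ by
\begin{align*}
&(2a+1,2b)\text{--}(2a+4,2b) &&\text{in }\bT_{k+1},\\
&(4a+3,4b)\text{--}(4a+5,4b)\quad\text{and}\quad(4a+6,4b)\text{--}(4a+8,4b) &&\text{in }\bT_{k+2}.
\end{align*}
For each vertex $v$ of a new path, both $\fl{v}$ and $\ce{v}$ lie on the corresponding path one level below. So the replacements of different paths are disjoint and share no $D$ cell. One stage therefore takes the error on $\bT_{k+2}$ to the one on $\bT_{k+1}$, and the next takes it to the original error. The weight has been multiplied by $2$ on $\bT_{k+2}$ and by $3/2$ on $\bT_{k+1}$, and we conclude by induction.
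\end{proof}

\subsection{Lower bound on the error-correcting radius}
\label{sec:lower}

\begin{theorem}\label{thm:main}
For every $k\geq1$, the decoder of Section~\ref{sec:decoder} corrects all errors on $\bT_k$ of weight less than $2^{(k-1)/2}=\sqrt{d/2}$. In particular,
\[
\omega_k\;\geq\;2^{(k-1)/2}-1\;\geq\;(6/5)^{k-1}-1.
\]
\end{theorem}

\noindent\textbf{Cost.} The \emph{length} of a segment $(u,v)$ is $L=\|v-u\|_\infty$. A segment of length $1$ is an \emph{edge} if its ends differ in one coordinate, and a \emph{diagonal} if they differ in both. We define the \emph{cost} $c=c(u,v)$ as follows.
\[
\begin{array}{c|ccccc}
\text{segment} & L=0 & \text{edge} & \text{diagonal} & L=2 & L\geq3\\ \hline
\text{cost} & 0 & 1 & \sqrt2 & 2 & (L+1)/\sqrt2
\end{array}
\]
From the table,
\begin{equation}\label{eq:cost}
\fl{L}+1\leq c\leq\frac{L+1}{\sqrt2}\quad\text{if }L\geq1,
\qquad\qquad 2\leq c\leq L\quad\text{if }L\geq2.
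\end{equation}
Let $\rho_i$ be the least total cost of a finite family of segments $(u,v)$ whose classes $[u,v]_i$ add up to the class of $\e_i$, with $\rho_i=\infty$ if there is no such family. Taking one segment for each edge of $\e$ gives $\rho_k\leq\wt(\e)$.

The first lemma takes place in the plane. It describes what happens when the decoder links several segments through $D$ cells and then shifts the two outer ends.

\begin{lemma}\label{lem:chain}
Let $(u_1,v_1),\dots,(u_m,v_m)$ be segments of non-zero length such that $\ce{v_j}=\ce{u_{j+1}}$ for $1\leq j<m$, and $\ce{u_1}\neq\ce{v_m}$. Then
\[
\sqrt2\;c\bigl(\fl{u_1},\fl{v_m}\bigr)\leq\sum_{j=1}^m c(u_j,v_j).
\]
\end{lemma}

\begin{proof}
Write $L_j,c_j$ for the length and cost of $(u_j,v_j)$, and $L',c'$ for those of $(\fl{u_1},\fl{v_m})$. We may assume $L'\geq1$.

\emph{Case 1: $m\geq2$.} After reversing the sequence if necessary, some coordinate of $\fl{v_m}-\fl{u_1}$ equals $L'$. Let $x_j,y_j$ be that coordinate of $u_j,v_j$, and put
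\[
g_0=\fl{x_1},\qquad g_j=\ce{y_j}=\ce{x_{j+1}}\quad(1\leq j<m),\qquad g_m=\fl{y_m}+1.
\]
Then $2(g_j-g_{j-1})$ is at most $(y_1+1)-(x_1-1)$ for $j=1$, at most $(y_j+1)-x_j$ for $1<j<m$, and at most $(y_m+2)-x_m$ for $j=m$. Each of these is at most $L_j+2$, so the integer $g_j-g_{j-1}$ is at most $\fl{L_j}+1$. Summing and using \eqref{eq:cost},
\[
\sqrt2\,c'\leq L'+1=g_m-g_0\leq\sum_{j=1}^m\bigl(\fl{L_j}+1\bigr)\leq\sum_{j=1}^m c_j.
\]

\emph{Case 2: $m=1$.} Here $L'\leq(L_1+1)/2$. If $L'\geq2$, then $L_1\geq3$ and $c_1=(L_1+1)/\sqrt2\geq\sqrt2L'\geq\sqrt2c'$. If $L'=1$ and $L_1\geq2$, then $c_1\geq2\geq\sqrt2c'$.

There remains $L'=L_1=1$. Changing an integer $t$ by $\pm1$ changes exactly one of $\fl{t}$ and $\ce{t}$. Between $u_1$ and $v_1$, one coordinate changes its ceiling, by hypothesis, and so keeps its floor. The other must change its floor, since $L'=1$. Hence $(u_1,v_1)$ is a diagonal and its image is an edge, and $c_1=\sqrt2c'$.
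\end{proof}

\begin{lemma}\label{lem:stage}
Let $1\leq i\leq k$. If $\rho_i<2^{i-1}$, then $\rho_{i-1}\leq\rho_i/\sqrt2$.
\end{lemma}

\begin{proof}
Take a family of segments of non-zero length that attains $\rho_i$. A vertex of $\bT_i$ carries an odd number of ends exactly when it is in the syndrome of $\e_i$. At each vertex, tie the ends together in pairs by empty paths, leaving one end over at each syndrome vertex. Then tie these leftover ends by the paths of steps~1 and~2. Each tie stays within a $D$ cell. The ends that are still free are the vertices that reach step~3, so they lie in distinct $D$ cells.

Since each end has at most one tie, the segments are arranged in open and closed chains. The class of $\e_{i-1}=\e_i+\he_i$ is the sum of the contributions of these chains, each consisting of its segments, its ties and, if it is open, the step~3 paths of its two free ends. Lift a chain to the plane by following it, reversing segments and translating them by vectors of $2^i\Z^2$ as needed. We obtain segments $(u_1,v_1),\dots,(u_m,v_m)$ with $\ce{v_j}=\ce{u_{j+1}}$ for $j<m$.

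If the chain is open, then $\ce{u_1}\neq\ce{v_m}$, and by \eqref{eq:rules} its contribution is
\[
\bigl[\,2\fl{u_1},\,2\fl{v_m}\,\bigr]_i=\bigl[\,\fl{u_1},\,\fl{v_m}\,\bigr]_{i-1}.
\]
By Lemma~\ref{lem:chain}, this single segment costs at most $1/\sqrt2$ times the total cost of the chain.

If the chain is closed, its last tie leads from $v_m$ to a point $u_1+2^iz$ with $z\in\Z^2$, and its contribution is $[u_1,u_1+2^iz]_i$. Ties preserve the value of $\ce{v}$, so, with $L_j$ the length of $(u_j,v_j)$,
\[
2^{i-1}\|z\|_\infty=\Bigl\|\sum_{j=1}^m\bigl(\ce{v_j}-\ce{u_j}\bigr)\Bigr\|_\infty\leq\sum_{j=1}^m\ce{L_j}\leq\rho_i<2^{i-1},
\]
where we used \eqref{eq:cost}. Thus $z=0$ and the contribution is zero. Adding up the open chains proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $\rho_k\leq\wt(\e)<2^{(k-1)/2}$. Since $2^{(i-1)/2}\leq2^{i-1}$ for $i\geq1$, Lemma~\ref{lem:stage} gives $\rho_i<2^{(i-1)/2}$ successively for $i=k-1,\dots,0$. In particular $\rho_0<1$. Every segment of non-zero length costs at least $1$, so the class of $\e_0$ is zero.
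\end{proof}

\section{Concluding comments}

Proposition~\ref{prop:upper} and Theorem~\ref{thm:main} show that $\omega_k$ scales as $d^{1/2}$, and that $\omega_k=\sqrt{d/2}-1$ for odd $k\geq5$.

For even $k$, the remaining factor $3/(2\sqrt2)$ between the two bounds is removed by a change of constants. For $\lambda\in\{3/2,4/3\}$, let $c_\lambda$ be the cost whose table reads $0,\,1,\,\lambda,\,2,\,\lambda(L+1)/2$. It satisfies \eqref{eq:cost} with $\lambda(L+1)/2$ in place of $(L+1)/\sqrt2$, and the proof of Lemma~\ref{lem:chain} gives, line for line,
\[
\lambda\,c_{2/\lambda}\bigl(\fl{u_1},\fl{v_m}\bigr)\leq\sum_j c_\lambda(u_j,v_j).
\]
Define $\rho_i$ with $c_{3/2}$ for even $i$ and with $c_{4/3}$ for odd $i$. If $k$ is even and $\wt(\e)<3\cdot2^{k/2-2}$, the same induction gives $\rho_i<3\cdot2^{i/2-2}$ for even $i$ and $\rho_i<2^{(i-1)/2}$ for odd $i$, so again $\rho_0<1$. Hence $\omega_k=3\cdot2^{k/2-2}-1$ for even $k\geq6$.

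These results concern the decoder of Section~\ref{sec:decoder}. We have not considered the variants with larger blocks or with message-passing discussed in \cite[Section 6]{RZ23}.

\begin{thebibliography}{9}

\bibitem{DKLP02}
E.~Dennis, A.~Kitaev, A.~Landahl and J.~Preskill, Topological quantum memory, \emph{J. Math. Phys.} 43 (2002), 4452.

\bibitem{DP10}
G.~Duclos-Cianci and D.~Poulin, Fast decoders for topological quantum codes, \emph{Phys. Rev. Lett.} 104 (2010), 050504.

\bibitem{HLW14}
A.~Hutter, D.~Loss and J.~R.~Wootton, Improved HDRG decoders for qudit and non-Abelian quantum error correction, arXiv:1410.4478 (2014).

\bibitem{K03}
A.~Kitaev, Fault-tolerant quantum computation by anyons, \emph{Ann. Phys.} 303 (2003), 2.

\bibitem{RZ23}
W.~Rozendaal and G.~Z\'emor, Analysis of the error-correcting radius of a renormalisation decoder for Kitaev's toric code, arXiv:2309.12165 (2023).

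\bibitem{W13}
J.~R.~Wootton, A simple decoder for topological codes, arXiv:1310.2393 (2013).

\end{thebibliography}

\end{document}
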